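# Sharp Learning-Curve Constants for Noise-Free Bayesian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler, Kearns and Schapire proved that the Bayes and Gibbs rules, trained on $m$ noise-free examples from a class of VC dimension $d$, err with probability at most $d/m$ and $2d/m$. They conjectured that both bounds can be halved asymptotically. We prove the conjecture, for every prior, when the class is definable in an o-minimal structure and the inputs have a continuous positive density satisfying a mild tail bound. This covers halfspaces, decision trees, and ReLU or sigmoid networks of fixed size, with no identifiability assumption. If the prior has a density on the parameter space, both learning curves have exact $1/m$ coefficients, which we express through the zero cell of a Poisson hyperplane process. The coefficients lie in $[0.392\,\bar k,\ \bar k/2]$ and $[0.588\,\bar k,\ 2\bar k/3]$, where $\bar k\le d$ is the mean local dimension, and both upper endpoints are attained. For unrestricted classes the conjecture is false even when the class, prior and input distribution are held fixed: the constants $d$ and $2d$ can be attained along a subsequence.

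**Index terms.** Learning curves, Bayes rule, Gibbs rule, VC dimension, Poisson hyperplane process, o-minimal structure.

## 1 Introduction

A learning curve records the probability of misclassifying a new observation as a function of the training sample size $m$. In the average-case theory of concept learning, the target classifier is drawn from a known prior and supplies the training labels without noise. Two prediction rules are central to this theory. The Bayes rule predicts the label with the larger posterior probability and is optimal. The Gibbs rule predicts with a single classifier drawn from the posterior. We write $B_m$ and $G_m$ for their error probabilities.

For a class of VC dimension $d$, Haussler, Kearns and Schapire [1] used the one-inclusion graph of Haussler, Littlestone and Warmuth [2] to prove that
$$
B_m\le \frac dm,\qquad G_m\le 2B_m\le\frac{2d}{m} \tag{1}
$$
for every prior and input distribution. The known examples, such as unions of intervals, gave a lower bound of only $(1-o(1))d/(2m)$ for $B_m$. They conjectured that this is the correct constant, so that both bounds can be halved asymptotically:
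$$
\limsup_{m\to\infty} mB_m\le \frac d2,\qquad \limsup_{m\to\infty} mG_m\le d. \tag{2}
$$

In this paper the class, the prior and the input distribution stay fixed as $m$ grows. Li, Long and Srinivasan [3] showed that the constant $d$ cannot be reduced when a hard distribution is chosen separately for each sample size. Their result rules out a uniform version of (2). It does not decide whether (2) holds for each individual learning curve, or whether it holds for standard parametric classes with smooth input distributions.

More precise information is available for parametric models. Amari [4] showed that the predictive *entropy* of a regular $k$-parameter model is asymptotic to $k/m$, whatever the architecture. Comparing error with entropy pointwise gives the upper constant $k/(2\log2)\approx0.721k$ for both rules, but gives no positive lower constant. Ikeda and Amari [5] obtained bounds for the perceptron by stochastic geometry. For the isotropic perceptron with dimension proportional to $m$, statistical mechanics gives coefficients of about $0.442$ and $0.625$ per parameter [6], and the underlying formulas were later made rigorous [7]. Viering and Loog [8] review this literature. Optimal PAC bounds [9] and universal rates [10] determine the order of the error, but not its coefficient. To our knowledge, neither (2) nor the existence of a coefficient has been established for general parametric classes.

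We obtain both from the local geometry of the version space, which is the set of classifiers consistent with the sample. After magnification by $m$, this set converges to the cell $Z$ containing the origin in a stationary Poisson hyperplane process. Let $\Lambda$ be the intensity of the process, and let $s(H)$ be the fraction of $Z$ cut off by a hyperplane $H$. The Bayes coefficient is
$$
E\int\min\{s(H),1-s(H)\}\,\Lambda(dH).
$$
Replacing the minimum by the binary entropy gives exactly the dimension $k$. Because $Z$ is convex, the first integral is at most one half of the second.

Several ingredients have precedents. Poisson limits are familiar in nonregular likelihood theory [11], and Poisson hyperplane cells appear in the study of random cones [12] and one-bit compression [13]. We derive our limit from the disagreement metric alone, using the monotone-cut argument of Cheeger and Kleiner [14] and Lee and Raghavendra [15]. Freund, Seung, Shamir and Tishby [16] used the volume profile of a convex version space to bound the information gained from a query. We use that profile to compare error with entropy.

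Section 2 defines the local coefficients and bounds them. Section 3 passes from local coefficients to learning curves under a general prior. Section 4 verifies the required regularity for definable classes and proves (2) for them. Section 5 gives a fixed counterexample among unrestricted classes, and Section 6 discusses what remains open. The proofs are collected in the supplementary sections.

## 2 Local learning-curve coefficients

Let $D$ be a probability distribution on a standard Borel space $\mathcal X$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with VC dimension $1\le d<\infty$, subject to the usual measurability conventions. Put
$$
\rho(f,f')=D\{x:f(x)\ne f'(x)\},
$$
and identify classifiers at distance zero. A prior $P$ is a Borel probability measure on $(\mathcal F,\rho)$. The target $f\sim P$ is independent of the i.i.d. inputs $X_1,\dots,X_m\sim D$.

Write $p_m(x)$ for the posterior probability that $f(x)=1$, given the labelled sample. With natural logarithms, define
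$$
\psi_B(r)=\min(r,1-r),\qquad \psi_G(r)=2r(1-r),
$$
$$
h(r)=-r\log r-(1-r)\log(1-r).
$$
Then
$$
B_m=E\int\psi_B(p_m)\,dD,\qquad G_m=E\int\psi_G(p_m)\,dD=E\rho(f,f'),
$$
where $f'$ is a posterior draw, conditionally independent of $f$ given the data.

A *chart* of dimension $k$ is a jointly measurable family $\{f_\theta:\theta\in U\}\subseteq\mathcal F$, indexed by an open ball $U\subset\mathbb R^k$, such that for some $L<\infty$,
$$
L^{-1}|\theta-\theta'|\le\rho(f_\theta,f_{\theta'})\le L|\theta-\theta'|. \tag{3}
$$
A point $\theta\in U$ is *regular* if there is a norm $\|\cdot\|_\theta$ with
$$
m\,\rho(f_{\theta+v/m},f_{\theta+w/m})\longrightarrow\|v-w\|_\theta
\qquad\text{for all }v,w\in\mathbb R^k. \tag{4}
$$
By Kirchheim's metric differentiation theorem [17], almost every point of a chart is regular. A single classifier counts as a regular chart of dimension zero, with both coefficients below equal to zero. For the rest of this section, $k\ge1$.

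The next result identifies the limit of the version space at a regular point.

**Proposition 1.** *Let $\theta$ be a regular point of a $k$-dimensional chart.*

*(a) We have $k\le d$, and there is a unique finite even measure $\varphi$ on $\mathbb S^{k-1}$ such that*
$$
\|v\|_\theta=\int|u\cdot v|\,\varphi(du).
$$

*(b) Let $\Lambda=\varphi(du)\,dt$ on the hyperplanes $H(u,t)=\{z:u\cdot z=t\}$. Let $Z$ be the cell containing the origin in a Poisson hyperplane process with intensity $\Lambda$, and let $s(H)$ be the fraction of its volume that $H$ separates from the origin.*

*Generate the labels from $f_\theta$, and form the posterior from the uniform prior on $U$. Let $s_m(x)$ be the posterior probability of disagreeing with $f_\theta$ at $x$. If $\gamma$ is bounded on $[0,1]$ and continuous except possibly at $1/2$, then*
$$
m\,E\int s_m\,\gamma(s_m)\,dD\longrightarrow E\int s\,\gamma(s)\,d\Lambda. \tag{5}
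$$

Supplementary Section S1 contains the proof.

Define the local coefficients
$$
c_B(\theta)=E\int\psi_B(s)\,d\Lambda,\qquad c_G(\theta)=E\int\psi_G(s)\,d\Lambda. \tag{6}
$$
They depend on the model only through the norm in (4). Their range is narrow in every dimension. Put
$$
\kappa=\Big\{2\log2+\frac{\pi^2}{6}-(\log2)^2\Big\}^{-1}=0.3920\ldots
$$

**Theorem 2.** *At every regular point of a $k$-dimensional chart,*
$$
\kappa k\le c_B\le\frac k2,\qquad
\frac{3\kappa k}{2}\le c_G\le\frac{2k}{3},\qquad
\frac43\le\frac{c_G}{c_B}\le\frac32. \tag{7}
$$
*Each of the equalities $c_B=k/2$ and $c_G=2k/3$ holds if and only if $\|\cdot\|_\theta$ is linearly isometric to the $\ell_1$ norm on $\mathbb R^k$.*

Supplementary Section S2 contains the proof.

The $\ell_1$ norm arises when the problem separates locally into $k$ threshold problems. Unions of intervals and axis-parallel boxes have this form, and no regular model of the same dimension has a larger coefficient.

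**Remark 3 (Relation to the perceptron constants).** The proof compares $\int\psi(F(t))\,dt$ with $\int h(F(t))\,dt$, where $F$ is the distribution function of a one-dimensional projection of the uniform law on $Z$. A uniform $F$ gives the upper constants in (7), and a Laplace $F$ gives the lower constants. A Gaussian $F$ gives $0.442$ and $0.625$, the values associated with the high-dimensional perceptron [6].

## 3 Learning curves under general priors

A model may have components of different dimensions, and a prior may be singular within each of them. Say that $P$ has *regular support* if it is carried by countably many disjoint Borel sets $\mathcal F_j$, each consisting of regular points of one chart.

For $f\in\mathcal F_j$, let $k(f)$, $c_B(f)$ and $c_G(f)$ be the dimension and coefficients given by that chart. Denote their prior means by $\bar k$, $\bar c_B$ and $\bar c_G$.

**Theorem 4.** *Suppose that $P$ has regular support.*

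*(a) With no further assumption on the prior,*
$$
\limsup_{m\to\infty}mB_m\le\bar c_B\le\frac{\bar k}{2}\le\frac d2 .
$$

*(b) If the restriction of $P$ to each $\mathcal F_j$ is absolutely continuous in the coordinates of its chart, then*
$$
mB_m\longrightarrow\bar c_B,\qquad mG_m\longrightarrow\bar c_G .
$$

Supplementary Section S3 contains the proof.

Part (a) allows fractal priors, for which $mB_m$ need not converge. It holds because majority vote under the uniform prior on a chart attains $c_B$ at every regular target, and the Bayes rule can only do better on average. Part (b) does not require the prior densities to be continuous or bounded.

## 4 Extension to definable classes

Fix an o-minimal structure on the real field. A class is *definable* if it has the form
$$
f_\theta(x)=\mathbf 1\{(\theta,x)\in S\},\qquad\theta\in\mathbb R^n,
$$
for a definable set $S\subseteq\mathbb R^n\times\mathcal X$, where $\mathcal X\subseteq\mathbb R^q$. Semialgebraic examples include polynomial threshold functions, decision trees of bounded size and ReLU networks of fixed architecture. Sigmoid and hyperbolic-tangent networks are covered by Wilkie's theorem [18]. Every definable class has finite VC dimension [19].

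Assume that $\mathcal X$ is open and definable, and that $D$ has a continuous density $g$ on $\mathcal X$ with
$$
0<g(x)\le C(1+|x|)^{-q-2}. \tag{8}
$$
The density itself need not be definable. Nondegenerate Gaussian distributions and the uniform distribution on a cube satisfy these conditions.

**Proposition 5.** *Under these assumptions, a definable class is covered by countably many charts all of whose points are regular. If the prior is induced by a Lebesgue density on $\mathbb R^n$, it satisfies the hypothesis of Theorem 4(b).*

Supplementary Section S4 contains the proof.

The proof also identifies the local norm. If the decision boundary $\Sigma_\theta$ is described locally by $\eta(\theta,x)=0$ in chart coordinates, then
$$
\|v\|_\theta=\int_{\Sigma_\theta}g(x)\,
\frac{|\nabla_\theta\eta(\theta,x)\cdot v|}{|\nabla_x\eta(\theta,x)|}\,dS(x). \tag{9}
$$
This is a first-order counterpart of the active-boundary expansion of Setoudehtazangi and McLachlan [20], where integrability and control of the remainder are assumptions. Here they follow from definability.

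Proposition 5 shows that every prior on a definable class has regular support. Combining it with Theorems 2 and 4, and with $G_m\le2B_m$, gives our main result.

**Theorem 6.** *Let $\mathcal F$ be a definable class of VC dimension $d$, and let $D$ be as above.*

*(a) The conjectured bounds (2) hold for every prior.*

*(b) If the prior is induced by a Lebesgue density on the parameter space, then*
$$
B_m=\frac{\bar c_B+o(1)}{m},\qquad G_m=\frac{\bar c_G+o(1)}{m},
$$
*where $\bar k\le\min(d,n)$ and*
$$
\kappa\bar k\le\bar c_B\le\frac{\bar k}2,\qquad
\frac{3\kappa\bar k}{2}\le\bar c_G\le\frac{2\bar k}3,\qquad
\frac43\,\bar c_B\le\bar c_G\le\frac32\,\bar c_B .
$$

The upper constants cannot be improved. Take unions of $r$ intervals in $(0,1)$, uniform inputs, and a prior with a density on the ordered endpoints. Then $k=d=2r$ and (9) is the $\ell_1$ norm, so $mB_m\to d/2$ and $mG_m\to2d/3$.

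Under a prior with a density, the Gibbs constant in (1) therefore improves by a factor of three, which is more than was conjectured. Summing part (a) also bounds the expected number of Bayes mistakes in $m$ rounds by $(d/2+o(1))\log m$. The information-theoretic bound in [1] has $\log_2m$ in place of $\log m$.

## 5 Failure of the conjecture for unrestricted classes

Finite VC dimension alone does not imply (2). The following result uses classes of paths in highly branching trees, as in the lower bound of Li, Long and Srinivasan [3]. We arrange infinitely many scales in one tree, so that a single prior and a single input distribution suffice.

**Theorem 7.** *For every $d\ge1$, there are a class of VC dimension $d$, a prior and an input distribution, none depending on $m$, such that*
$$
\limsup_{m\to\infty}mB_m=d,\qquad\limsup_{m\to\infty}mG_m=2d .
$$

Supplementary Section S5 contains the proof.

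Thus neither constant in (1) can be reduced for individual learning curves in general.

## 6 Discussion

The conjecture of Haussler, Kearns and Schapire holds for every prior on a definable class when the input density is continuous and satisfies (8). It fails by the full factor of two for unrestricted classes. Under a prior with a density, the mean local dimension determines the Bayes coefficient to within a factor of $1.28$ and the Gibbs coefficient to within a factor of $1.14$. Amari's universal law for predictive entropy therefore has an approximate counterpart for classification error.

The results concern a fixed model and noise-free labels. We give no rate of convergence, and the sample size at which the limit becomes accurate may depend strongly on the model and the prior.

Two questions remain open. First, we do not know the best lower constant in (7), since our bound does not use the Poisson structure to restrict the shape of the cell beyond convexity. Second, Theorem 7 violates (2) only along widely separated sample sizes. It leaves open whether the cumulative bound $(d/2+o(1))\log m$ holds for every class of VC dimension $d$.

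## Supplementary material

### S1 Proof of Proposition 1

Write $\|\cdot\|=\|\cdot\|_\theta$ and $U_m=m(U-\theta)$. For an input $x$, define
$$
e_x(v)=\mathbf 1\{f_{\theta+v/m}(x)\ne f_\theta(x)\},\qquad v\in U_m,
$$
and set $e_x(v)=0$ outside $U_m$. Let $\Lambda_m$ be $m$ times the law of $e_X$ for $X\sim D$. By (3) and (4), the quantity $\Lambda_m\{e(v)\ne e(w)\}$ is at most $L|v-w|$ on $U_m$ and tends to $\|v-w\|$.

**Step 1: limiting cuts are halfspaces.** Restrict $e$ to $\mathbb Q^k$. The space $\{0,1\}^{\mathbb Q^k}\setminus\{0\}$ is the union of the compact open sets $\{e(v)=1\}$, whose $\Lambda_m$-measures are at most $L|v|$. Every subsequence therefore has a further subsequence that converges vaguely to a measure $\Lambda'$. Since $\{e(v)\neq e(w)\}$ is compact and open,
$$
\Lambda'\{e(v)\ne e(w)\}=\|v-w\|,\qquad v,w\in\mathbb Q^k.
$$
Also $e(0)=0$ almost everywhere. If a rational point $w$ lies on the segment joining rational points $v$ and $v'$, then
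$$
2\Lambda'\{e(v)=e(v')\ne e(w)\}=\|v-w\|+\|w-v'\|-\|v-v'\|=0 .
$$

Hence, for almost every $e$, both level sets of $e$ are closed under rational convex combinations. Their real convex hulls are disjoint, because a solvable rational system of linear inequalities has a rational solution. Both level sets are nonempty and their union is dense. Exactly one hyperplane $H(e)$ therefore separates them, and $e$ is constant on each of its open sides.

If $H(e)$ meets the interior of a rational simplex, then $e$ differs at two of the vertices. This event has measure at most a constant times the diameter of the simplex. Let $\Lambda''$ be the image of $\Lambda'$ under $e\mapsto H(e)$. Small simplices show that the hyperplanes through any given point form a $\Lambda''$-null set. Large simplices show that those within distance $R$ of the origin have measure $O(R)$. Dominated convergence now gives
$$
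\Lambda''\{H\text{ separates }v\text{ and }w\}=\|v-w\|,\qquad v,w\in\mathbb R^k. \tag{10}
$$

**Step 2: translation invariance.** Regard $\Lambda''$ as a measure on $\mathbb S^{k-1}\times\mathbb R$ that is invariant under $(u,t)\mapsto(-u,-t)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $z\in\mathbb R^k$, define the finite even measure
$$
\varphi_{z,\sigma}(A)=\int\mathbf 1_A(u)\,\phi_\sigma(t-u\cdot z)\,\Lambda''(du,dt).
$$
Apply (10) to $z+\xi$ and $z+\xi+\varepsilon w$, and average over $\xi\sim N(0,\sigma^2I_k)$. This gives
$$
\varepsilon\|w\|=\int\Big|\int_0^{\varepsilon u\cdot w}\phi_\sigma(t-u\cdot z-r)\,dr\Big|\,\Lambda''(du,dt).
$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The $O(R)$ bound justifies dominated convergence, so
$$
\|w\|=\int|u\cdot w|\,\varphi_{z,\sigma}(du)\qquad\text{for every }w.
$$
A finite even measure on the sphere is determined by these integrals [21, Section 3.5]. Thus $\varphi_{z,\sigma}$ is one measure $\varphi$, determined by the norm.

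Since $\varphi=\varphi_{0,1}$, we can disintegrate $\Lambda''=\varphi(du)\lambda_u(dt)$. For $\varphi$-almost every $u$, we have $(\phi_\sigma*\lambda_u)(u\cdot z)=1$ for all rational $z$ and $\sigma$. For $\sigma<1$ the convolution is continuous, so it is identically one. Letting $\sigma\downarrow0$ shows that $\lambda_u$ is Lebesgue measure. Hence $\Lambda''=\Lambda$ for every subsequence.

Let $e_H(v)$ indicate that $H$ separates $v$ from the origin. For rational $v_1,\dots,v_N$ and every nonzero $a\in\{0,1\}^N$, we have proved that
$$
\Lambda_m\{e(v_i)=a_i\text{ for all }i\}\longrightarrow\Lambda\{e_H(v_i)=a_i\text{ for all }i\}. \tag{11}
$$
On compact sets both sides are Lipschitz in the $v_i$, uniformly in large $m$. Therefore (11) holds for all real $v_i$, uniformly on compact sets.

**Step 3: the dimension bound.** Because $\|\cdot\|$ is a norm, the support of $\varphi$ contains a basis $u_1,\dots,u_k$. For $a\in\{-1,1\}^k$, choose $v_a$ with $u_i\cdot v_a=a_i$ for all $i$. The hyperplanes near $H(u_i,1/2)$ have positive measure and satisfy $e_H(v_a)=\mathbf 1\{a_i=1\}$. By (11), for large $m$ some input $x_i$ induces the same pattern. The classifiers $f_{\theta+v_a/m}$ then shatter $x_1,\dots,x_k$, so $k\le d$. This proves (a).

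**Step 4: posterior tails.** Let
$$
V_m=\{v\in U_m:e_{X_i}(v)=0\text{ for all }i\le m\}.
$$
The rescaled posterior is uniform on $V_m$. We write $|V_m|$ for the volume. By (3), for $v\in U_m$,
$$
\Pr(v\notin V_m)\le L|v|,\qquad\Pr(v\in V_m)\le e^{-|v|/L}. \tag{12}
$$

Since $U$ is a ball, there are $c,r_0>0$ such that $U_m\cap\{|v|\le r\}$ has volume at least $2cr^k$ for all $r\le r_0$, all $m$ and all $\theta\in U$. By (12) and Markov's inequality, the sample removes more than half of this set with probability at most $2Lr$. Hence $\Pr(|V_m|<cr^k)\le2Lr$. A uniform point $v_1$ of $V_m$ therefore satisfies
$$
\Pr(|v_1|>R)\le2Lr+\frac1{cr^k}\int_{|v|>R}e^{-|v|/L}\,dv .
$$
Taking $r=r_0e^{-R/(2Lk)}$ gives an exponential tail. In particular,
$$
\sup_m\ \sup_{\theta\in U}E|v_1|^2<\infty . \tag{13}
$$

**Step 5: convergence.** For fixed $v_1,\dots,v_N$, (11) gives
$$
\Pr(v_1,\dots,v_N\in V_m)
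=\Big(1-\frac{\Lambda_m\{\max_ie(v_i)=1\}}m\Big)^m
\longrightarrow\Pr(v_1,\dots,v_N\in Z).
$$
For finitely many bounded functions $\zeta_i$ of compact support, the variables $\int_{V_m}\zeta_i$ are uniformly bounded. By Fubini's theorem their mixed moments converge to those of $\int_Z\zeta_i$, so they converge jointly in law. The second bound in (12) extends this conclusion to all bounded $\zeta_i$, including the constant one.

The cell $Z$ contains a neighbourhood of the origin, and $E|Z|=\int e^{-\|v\|}dv<\infty$. It is therefore almost surely a convex body. Dividing by the volumes shows that $N$ conditionally independent uniform points of $V_m$ converge in law to $N$ such points of $Z$.

For these random points,
$$
m\,E\int s_m^N\,dD=E\,\Lambda_m\{e(v_1)=\dots=e(v_N)=1\}.
$$
The variable on the right is at most $L|v_1|$, so it is uniformly integrable by (13). The locally uniform convergence in (11) shows that its mean tends to $E\int s^N d\Lambda$. This proves (5) for polynomial $\gamma$.

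The two sides of (5) define finite measures on $[0,1]$, which therefore converge weakly. The limit has no atom at $1/2$, because in each direction only one hyperplane bisects $Z$. This proves (b). ∎

### S2 Proof of Theorem 2

**Step 1: the origin is uniform in its cell.** Let $Z(y)$ be the cell containing $y$, and let $\Phi\ge0$ be a measurable function of a convex body. Put
$$
T(y,z)=\frac{\mathbf 1\{z\in Z(y)\}}{|Z(y)|}\,\Phi(Z(y)-y).
$$
Stationarity gives $ET(0,z)=ET(-z,0)$. Integrating over $z$ yields
$$
E\Phi(Z)=E\,\frac1{|Z|}\int_Z\Phi(Z-y)\,dy .
$$
Apply this to $\Phi(Z)=\int\chi(s)\,d\Lambda$, where $\chi\ge0$ and $\chi(0)=0$. A uniform point of $Z$ lies on the same side of $H$ as the origin with probability $1-s(H)$. Since $\Lambda$ is translation invariant,
$$
E\int\chi(s)\,d\Lambda=E\int_{\{s>0\}}\{(1-s)\chi(s)+s\chi(1-s)\}\,d\Lambda. \tag{14}
$$
In particular,
$$
E\,\Lambda\{s\ge1/2\}=c_B. \tag{15}
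$$

**Step 2: the entropy identity.** This is the form that Amari's law [4] takes in the Poisson limit. Let hyperplanes arrive in time with intensity $\Lambda(dH)\,d\tau$, and let $Z_\tau$ be the cell of the origin at time $\tau$. Then $Z_\tau$ has the law of $Z/\tau$.

The variable $\log|Z|$ is integrable, because $E|Z|<\infty$ and $Z$ contains a ball of exponentially distributed radius. Consequently,
$$
E\{\log|Z_1|-\log|Z_2|\}=k\log2.
$$
An arrival that cuts off a fraction $s$ of the current cell reduces the log-volume by $-\log(1-s)$. By the compensation formula and scaling, the same expectation equals
$$
\int_1^2\frac{d\tau}{\tau}\;E\int-\log(1-s)\,d\Lambda .
$$
Thus $E\int-\log(1-s)\,d\Lambda=k$, and (14) turns this into
$$
E\int h(s)\,d\Lambda=k. \tag{16}
$$

**Step 3: comparison in one direction.** Fix a convex body $K$ and a unit vector $u$. Let $F$ be the distribution function of $u\cdot z$ for $z$ uniform on $K$. Its density is log-concave by the Brunn–Minkowski inequality. Hence $I=F'\circ F^{-1}$ is positive and concave on $(0,1)$, since $I'=(\log F')'\circ F^{-1}$ is nonincreasing; compare [22].

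For $\psi\in\{\psi_B,\psi_G,h\}$, substitution and symmetry give
$$
\int\psi(F(t))\,dt=\int_0^{1/2}\psi(r)\,\omega(r)\,dr,\qquad
\omega(r)=\frac1{I(r)}+\frac1{I(1-r)} .
$$
The function $\omega$ is convex and symmetric about $1/2$, so it is nonincreasing on $(0,1/2]$. Positivity and concavity make both $I(r)/r$ and $I(1-r)/r$ nonincreasing, so $r\omega(r)$ is nondecreasing.

Both $\psi_B/h$ and $\psi_G/h$ are strictly increasing on $(0,1/2]$. For the first ratio this follows from strict concavity of $h$. For the second, observe that
$$
\frac{h(r)}{r(1-r)}=\int_0^1\Big\{\frac1{r+t(1-r)}+\frac1{1-r+tr}\Big\}\,dt
$$
is strictly convex and symmetric about $1/2$.

Apply Chebyshev's integral inequality for monotone functions twice: to $\psi/h$ and $r\omega$ under the weight $h(r)/r$, and to $\psi/h$ and $\omega$ under the weight $h(r)$. For $\psi\in\{\psi_B,\psi_G\}$ we obtain
$$
\frac{\int_0^{1/2}\psi(r)\,r^{-1}dr}{\int_0^{1/2}h(r)\,r^{-1}dr}
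\le\frac{\int\psi(F(t))\,dt}{\int h(F(t))\,dt}
\le\frac{\int_0^{1/2}\psi(r)\,dr}{\int_0^{1/2}h(r)\,dr}. \tag{17}
$$
The required integrals over $(0,1/2)$ are as follows.

| Measure | $\psi_B$ | $\psi_G$ | $h$ |
|---|---|---|---|
| $dr$ | $1/8$ | $1/6$ | $1/4$ |
| $dr/r$ | $1/2$ | $3/4$ | $\log2+\mathrm{Li}_2(1/2)=1/(2\kappa)$ |

The ratio $\psi_B/\psi_G$ is also increasing on $(0,1/2]$. The same argument, with $\psi_G$ in place of $h$, shows that $\int\psi_B(F)\,dt\big/\int\psi_G(F)\,dt$ lies in $[2/3,3/4]$.

Now take $K=Z$. The fraction $s(H(u,t))$ equals $F(t)$ or $1-F(t)$. Clear the denominators, integrate with respect to $\varphi(du)$, and take expectations. Together with (16), this proves (7).

**Step 4: equality.** The upper bound in (17) is an equality exactly when $\omega$ is constant. In that case the convex functions $1/I(r)$ and $1/I(1-r)$ are affine. Since $I$ is concave, it is then constant. Thus equality holds exactly when $F$ is uniform.

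If the norm is linearly isometric to $\ell_1$, uniqueness of $\varphi$ shows that $\varphi$ is supported on $\pm u_1,\dots,\pm u_k$ for some basis. Then $Z$ is a parallelotope whose projections in these directions are uniform, and both equalities hold.

Otherwise, the support of $\varphi$ contains a basis $u_1,\dots,u_k$ and a vector $u_0$ parallel to none of its members. Let $K=\{z:|u_i\cdot z|\le1,\ 1\le i\le k\}$. Its projection in direction $u_0$ is a sum of at least two independent nondegenerate uniform variables, so it is not uniform. This remains true for all bodies near $K$ and all directions near $u_0$.

With positive probability, the process has one hyperplane near each facet of $K$ and no other hyperplane meeting a fixed large ball. On that event $Z$ is near $K$. Both upper bounds are therefore strict. ∎

### S3 Proof of Theorem 4

**Step 1: two facts valid for every prior.** Hanneke [9] constructed a learning rule whose error exceeds $C\{d+\log(1/\delta)\}/m$ with probability at most $\delta$. Here $C$ is universal, and the bound holds for every target, input distribution and $\delta\in(0,1)$. The target $f$ and a posterior draw $f'$ have the same joint law with the data, so the bound applies to the distance from each of them to the output of this rule. The triangle inequality gives
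$$
\sup_mE\big[\{m\rho(f,f')\}^2\big]<\infty . \tag{18}
$$
Moreover, for every function $\pi$ that is integrable under the prior,
$$
E|\pi(f)-\pi(f')|\longrightarrow0. \tag{19}
$$
For bounded Lipschitz $\pi$, this follows from (18). Such functions are dense in $L^1$, and both $f$ and $f'$ have the prior as their marginal law, so (19) holds in general.

**Step 2: reduction to one chart.** Discard the sets with $P(\mathcal F_j)=0$. Let $P_j=P(\cdot\mid\mathcal F_j)$, with predictive probability $p_m^{(j)}$. Let $J$ and $J'$ be the indices of the sets containing $f$ and $f'$. Applying (19) to the indicator of each $\mathcal F_j$, and summing by dominated convergence, gives $\Pr(J\ne J')\to0$.

Since $p_m$ is the posterior mixture of the $p_m^{(j)}$,
$$
|p_m(x)-p_m^{(J)}(x)|\le\Pr\{J'\ne J,\ f'(x)\ne f(x)\mid\text{data},J\}.
$$
Both $\psi_B$ and $\psi_G$ are $2$-Lipschitz. Therefore
$$
m\Big|B_m(P)-\sum_jP(\mathcal F_j)B_m(P_j)\Big|
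\le2E\big[m\rho(f,f')\mathbf 1\{J\ne J'\}\big].
$$
The right side tends to zero by (18) and the Cauchy–Schwarz inequality. The same argument applies to $G_m$. By (1), $mB_m(P_j)$ and $mG_m(P_j)$ are at most $2d$, so limits and upper limits may be taken term by term. It remains to treat a prior $P$ carried by the regular points of one chart. The case $k=0$ is trivial.

**Step 3: proof of (a).** Let $Q$ be the uniform prior on $U$, and predict by majority vote under the $Q$-posterior. At the target $f_\theta$, the expected error is at most $E\,D\{s_m\ge1/2\}$. Taking $\gamma(s)=s^{-1}\mathbf 1\{s\ge1/2\}$ in (5), and using (15), gives
$$
m\,E\,D\{s_m\ge1/2\}\longrightarrow c_B(\theta).
$$
The left side is at most $2mE\int s_m\,dD\le2LE|v_1|$, which is bounded uniformly in $m$ and $\theta$ by (13). We may therefore integrate the limit with respect to $P$. Optimality of the Bayes rule for $P$ gives $\limsup mB_m\le\bar c_B$. The remaining inequalities follow from Theorem 2 and Proposition 1(a).

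**Step 4: proof of (b).** Let $\pi=dP/dQ$ and $\pi_m=E_Q\{\pi(f)\mid\text{data}\}$. The law of the data under $P$ has density $\pi_m$ with respect to its law under $Q$. The $P$-posterior has density $\pi/\pi_m$ with respect to the $Q$-posterior. Under $P$, the expected total variation distance between the two posteriors is consequently
$$
\tfrac12E_Q|\pi(f)-\pi_m|\le\tfrac12E_Q|\pi(f)-\pi(f')|\longrightarrow0,
$$
by (19) applied to $Q$.

Now let $f\sim P$. Given the data, draw $f'$ and $f''$ from a maximal coupling of the $P$- and $Q$-posteriors. Then $\Pr(f'\ne f'')\to0$. The variable $m\rho(f',f'')$ is bounded in $L^2$, by (18), (13) and the triangle inequality through $f$. Writing $p_m^Q$ for the predictive probability under $Q$, we obtain
$$
m\,E_P\int|p_m-p_m^Q|\,dD\le m\,E\rho(f',f'')\longrightarrow0 .
$$

For $\psi\in\{\psi_B,\psi_G\}$, symmetry gives $\psi(p_m^Q)=\psi(s_m)\le2s_m$. Apply (5) with $\gamma(s)=\psi(s)/s$, and integrate over $\theta\sim P$ using the bound from Step 3. This shows that $mE_P\int\psi(p_m^Q)\,dD$ tends to $\bar c_B$ or $\bar c_G$, respectively. The last display allows us to replace $p_m^Q$ by $p_m$. ∎

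### S4 Proof of Proposition 5

We use the following standard facts about o-minimal structures [23], [24].

- A definable set splits into finitely many $C^2$ cells, on each of which a given definable map is $C^2$. A coordinate projection maps each $k$-dimensional cell diffeomorphically onto an open subset of $\mathbb R^k$.
- A definable subset of $\mathbb R^k$ with empty interior has a closure of dimension less than $k$.
- Definable choice holds, including the choice of representatives for a definable equivalence relation.
- The members of a definable family have uniformly bounded numbers of connected components.
- Finitely many definable sets admit a compatible finite definable $C^2$ Whitney stratification. The frontier of each stratum is a union of strata of lower dimension. Whitney's condition (a) also holds: any limit of tangent spaces along a convergent sequence in one stratum contains the tangent space of the stratum containing the limit point.

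The semialgebraic diffeomorphism $x\mapsto x/\sqrt{1+|x|^2}$ has Jacobian determinant $(1+|x|^2)^{-(q+2)/2}$. By (8), we may therefore assume that $\mathcal X$ and $g$ are bounded. Steps 1–4 prove the following claim, and Step 5 deduces the proposition.

*Claim. Let $W\subseteq\mathbb R^k$ be open and definable, with $k\ge1$. Let $\{f_\theta:\theta\in W\}$ be a definable family with $\rho(f_\theta,f_{\theta'})>0$ whenever $\theta\ne\theta'$. After deletion of a closed definable set of dimension less than $k$, every point of $W$ lies in a ball that is an everywhere regular chart.*

**Step 1: the decision boundary.** Take a Whitney stratification of $W\times\overline{\mathcal X}$ compatible with $W\times\mathcal X$ and with the set on which the label is one. Let $\Gamma$ be the union of the strata of codimension at least two.

Near a point of $W\times\mathcal X$ in a stratum of codimension one, the label is constant on each side of that stratum. Let $\Sigma$ be the set of such points at which the two labels differ. The frontier condition implies that $\Sigma\cup\Gamma$ is closed in $W\times\mathbb R^q$. Write $\Sigma_\theta$ and $\Gamma_\theta$ for the fibres over $\theta$.

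The critical values of the projection of a stratum to $W$ form a definable set with empty interior. Otherwise, definable choice would give a $C^1$ local section through critical points, which is impossible. Delete the closures of these sets from $W$. Every stratum then projects submersively, and $\Gamma_\theta$ is compact with dimension at most $q-2$.

Let $(\alpha,\beta)\in\mathbb R^k\times\mathbb R^q$ be a unit normal to $\Sigma$. Over each compact subset of $W$, $|\beta|$ is bounded away from zero. If it were not, a convergent sequence of points would have normals tending to a unit vector $(\alpha,0)$. By condition (a), this vector would be orthogonal to the stratum containing the limit point, contradicting submersivity.

Finally, Crofton's formula and the uniform bound on components show that the area of $\Sigma_\theta$ inside any ball of radius $\delta$ is at most $C\delta^{q-1}$, uniformly in $\theta$.

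**Step 2: an upper bound along paths.** Let $\theta(\tau)$, $0\le\tau\le1$, be a $C^1$ path in $W$. By submersivity, $\{(\tau,x):x\in\Gamma_{\theta(\tau)}\}$ is a finite union of manifolds of dimension at most $q-1$. For almost every $x$, the path $(\theta(\tau),x)$ therefore avoids $\Gamma$ and has both endpoints in open strata. If the endpoint labels differ, the path must meet $\Sigma$.

Apply the area formula to the projection of $\{(\tau,x):x\in\Sigma_{\theta(\tau)}\}$ onto $x$, and then the coarea formula in $\tau$. For every Borel set $O$,
$$
D\{x\in O:f_{\theta(0)}(x)\ne f_{\theta(1)}(x)\}
\le\int_0^1\!\int_{\Sigma_{\theta(\tau)}\cap O}
g\,\frac{|\alpha\cdot\dot\theta(\tau)|}{|\beta|}\,dS\,d\tau. \tag{20}
$$

**Step 3: differentiability.** Define the seminorm
$$
\|v\|_\theta=\int_{\Sigma_\theta}g\,\frac{|\alpha\cdot v|}{|\beta|}\,dS,
$$
which is finite by Step 1 and agrees with (9). Fix $\theta_0\in W$ and $\varepsilon>0$. Cover $\Gamma_{\theta_0}$ by finitely many open balls whose radii satisfy $\sum_i\delta_i^{q-1}\le\varepsilon$, and let $O$ be their union. When $q=1$, the set $\Gamma_{\theta_0}$ is empty and no balls are needed.

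By Step 1 and (20), the disagreement inside $O$ has probability at most $C\varepsilon|\theta-\theta'|$ for $\theta,\theta'$ near $\theta_0$. The contribution of $O$ to $\|\theta-\theta'\|_{\theta_0}$ satisfies the same bound. The constant does not depend on $\varepsilon$.

Choose a continuous function $\zeta$ with values in $[0,1]$ that vanishes near $\Gamma_{\theta_0}$ and equals one outside $O$. The set $\Sigma_{\theta_0}\cap\operatorname{supp}\zeta$ is compact. Cover it by finitely many boxes in each of which, for $\theta$ near $\theta_0$, the boundary is a $C^2$ graph $x_i=b(\theta,x_{-i})$ with opposite labels on its two sides. Since $\Sigma\cup\Gamma$ is closed, these boxes also cover $\Sigma_\theta\cap\operatorname{supp}\zeta$ for $\theta$ near $\theta_0$.

In each box, the disagreement region lies between two such graphs and has thickness
$$
|\nabla_\theta b(\theta_0,x_{-i})\cdot(\theta-\theta')|+o(|\theta-\theta'|).
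$$
Here $\nabla_\theta b=-\alpha/\beta_i$ and $dS=(|\beta|/|\beta_i|)\,dx_{-i}$. A partition of unity and the continuity of $g$ give
$$
\int\zeta\,\mathbf 1\{f_\theta\ne f_{\theta'}\}\,dD
=\int_{\Sigma_{\theta_0}}\zeta\,g\,\frac{|\alpha\cdot(\theta-\theta')|}{|\beta|}\,dS+o(|\theta-\theta'|).
$$
Since $\varepsilon$ was arbitrary,
$$
\rho(f_\theta,f_{\theta'})=\|\theta-\theta'\|_{\theta_0}+o(|\theta-\theta'|)
\qquad\text{as }\theta,\theta'\to\theta_0. \tag{21}
$$

**Step 4: nondegeneracy.** Since $g>0$, the null space of $\|\cdot\|_\theta$ is
$$
\{v:\alpha(\theta,x)\cdot v=0\text{ for all }x\in\Sigma_\theta\},
$$
which is definable in $\theta$. Suppose that it is nontrivial on an open set. Definable choice and cell decomposition then give a nonvanishing $C^1$ field of null vectors on a ball. Applying (20) along an integral curve produces distinct parameters at distance zero, contrary to the assumption of the claim.

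We may therefore delete the closure of the set on which $\|\cdot\|_\theta$ is not a norm. At every remaining point, (21) gives (4), and it gives (3) on a sufficiently small ball. This proves the claim.

**Step 5: covering the class.** Return to the original parameter space $\mathbb R^n$. Two classifiers are at distance zero exactly when their disagreement set has empty interior. This is a definable equivalence relation. Let $r:\mathbb R^n\to\mathbb R^n$ be a definable choice of representatives.

Split $r(\mathbb R^n)$ into cells, and apply the claim to each cell of positive dimension in its own coordinates. Repeat on the deleted sets. Their dimension falls at each repetition, so the process ends with finitely many points. Each open set retained along the way is a countable union of the balls provided by the claim. This gives the required cover, with all dimensions at most $n$.

Suppose now that the prior has a density on $\mathbb R^n$. Outside a null set, $\mathbb R^n$ is a finite union of open cells on each of which $r$ is $C^2$ with constant rank. On a cell where the rank is $k$, the image is definable of dimension $k$. By the constant rank theorem, the image of the prior on that cell is absolutely continuous with respect to $k$-dimensional Hausdorff measure.

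Grouping the cells by rank writes the image of the prior as $\sum_kP_k$. Each $P_k$ has this absolute continuity and is carried by a definable set $\Theta_k$ of dimension at most $k$. Definable sets of lower dimension are $P_k$-null, so we may take the $\Theta_k$ to be disjoint. Apply the claim to the $k$-dimensional cells of $\Theta_k$. The deleted sets are $P_k$-null, and the prior is absolutely continuous in each resulting chart. Making the chart images disjoint gives the sets $\mathcal F_j$ of Theorem 4(b). ∎

### S5 Proof of Theorem 7

**Step 1: construction.** Build an infinite rooted tree in stages $j=1,2,\dots$. Stage $j$ consists of $j^2$ consecutive levels. Each of these levels is formed by giving every node of the preceding level
$$
b_j=1+\lceil j^3e^{2(j+1)}\rceil
$$
children. Give each node of stage $j$ the mass $w_j=1/(jm_j)$. Choose the integers $m_j$ to grow so quickly that the total mass of the nonroot nodes is at most $1/d$ and
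$$
m_j\sum_{l>j}l^2w_l\le\frac1j. \tag{22}
$$
This is possible because every stage has finitely many nodes. Assign the rest of the mass $1/d$ to the root.

The classifiers on this tree are the indicators of infinite paths from the root. They have VC dimension one: if two nodes can both be positive, then one is an ancestor of the other, and the descendant cannot be positive alone. The prior chooses each successive child uniformly at random.

Let $\mathcal X$ consist of $d$ disjoint copies of the tree, and choose a path independently in each copy. The resulting class has VC dimension $d$. The posterior factorizes over the copies, and $G_m$ is $d$ times the contribution of one copy. We estimate that contribution at $m=m_j$.

**Step 2: many alternative branches survive.** Fix the target path, and let $a_1,\dots,a_{j^2}$ be its nodes in stage $j$. Let $i<j^2$, and let $c\ne a_{i+1}$ be a child of $a_i$. Define $Y_c$ as the prior probability, conditional on passing through $c$, that a path contains no sampled node from $c$ onwards.

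All paths starting at a child of $a_i$ have the same mass $\mu$. By (22), $\mu\le(j+1)/m$. Paths starting at distinct children are disjoint, so $\mu\le1/2$. For $c\ne c'$ we therefore have
$$
EY_c=(1-\mu)^m\ge e^{-2(j+1)},\qquad
EY_cY_{c'}=(1-2\mu)^m\le EY_c\,EY_{c'} .
$$
The sum $T_i=\sum_{c\ne a_{i+1}}Y_c$ satisfies $ET_i\ge j^3$ and $\operatorname{Var}T_i\le ET_i$. Chebyshev's inequality and a union bound give
$$
\Pr\Big(\min_{i<j^2}T_i<\frac{j^3}2\Big)\le\frac4j. \tag{23}
$$

**Step 3: the Gibbs error.** Let $i^*$ be the largest $i$ for which $a_i$ is sampled, with $i^*=0$ if there is none. For fixed $t>0$ and large $j$,
$$
\Pr\{(j^2-i^*)/j\ge t\}=(1-\lceil tj\rceil w_j)^{m}\longrightarrow e^{-t}.
$$
Thus $(j^2-i^*)/j$ converges in law to a standard exponential variable. In particular, $1\le i^*<j^2$ with probability tending to one. By (22), the probability that any target node of a later stage is sampled is at most $1/j$.

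When $1\le i^*<j^2$ and no such later node is sampled, the posterior is the prior conditioned to pass through $a_{i^*}$ and to avoid the negatively labelled sample points. Each child $c\ne a_{i^*+1}$ of $a_{i^*}$ has relative posterior weight $Y_c$, while $a_{i^*+1}$ has weight at most one. A posterior draw therefore follows the target beyond $a_{i^*}$ with conditional probability at most $1/(1+T_{i^*})$. By (23), this tends to zero in probability.

A draw that leaves the target at $a_{i^*}$ disagrees with it on $2(j^2-i^*)$ nodes of stage $j$. Their total mass is $2(j^2-i^*)/(jm)$. Applying Fatou's lemma and summing over the $d$ copies gives
$$
\liminf_{j\to\infty}m_jG_{m_j}\ge2d .
$$
Together with (1), this shows that $m_jG_{m_j}\to2d$ and $m_jB_{m_j}\to d$. ∎
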